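# The size of local bound sets under nested warm starts in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An enclosure of the nondominated set of a multi-objective optimization problem is stored as a set of lower and a set of upper bounds. For a fixed number $m$ of objectives, a single box refined by $n$ update points needs $O(n^{\lfloor m/2\rfloor})$ bounds. The warm starts of Eichfelder and Warnow make it possible to merge the bound sets of subproblems, refine the result, and merge again. We ask whether the classic estimate survives this nesting, and show that the answer depends on the parity of $m$. Let $n$ count all initial bounds and update points, and take the worst case over these points and over the pattern of merges. For even $m$ the final set has $\Theta(n^{m/2})$ elements. For odd $m\ge 3$ the classic estimate fails, and the correct order is $n^{(m-1)/2}\,2^{\Theta(\sqrt{\log n})}$. For three objectives the worst case is $n\,2^{\sqrt{2\log_2 n}}$ up to a factor $O(\sqrt{\log n})$ in either direction. These orders of growth occur for binary linear problems, with every update point nondominated for its subproblem.

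**Key Words:** multi-objective optimization, enclosure, local lower bounds, warm start strategies, combinatorial complexity

**Mathematics subject classifications (MSC 2020):** 90C29, 90C11, 52C45, 68U05

## 1 Introduction

Problems with several conflicting objectives often have too many nondominated points to list. Algorithms therefore return a finite description of a set that contains them. For a nonempty compact set $S$ and a continuous map $f\colon S\to\mathbb R^m$, $m\ge2$, consider

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in S. \tag{MOP}$$

An enclosure of its nondominated set $\mathcal N$ is given by finite sets $L,U\subseteq\mathbb R^m$ with $\mathcal N\subseteq(L+\mathbb R^m_+)\cap(U-\mathbb R^m_+)$, see [8] and the survey [6]. Enclosure algorithms store these sets and loop through them, so their size governs the memory and much of the work outside the solver.

In the classic setting one starts from a single box and refines it by update points. This leads to the local bound sets studied by Klamroth, Lacour and Vanderpooten [13]. Put $d:=\lfloor m/2\rfloor$. After $q$ updates there are $O(q^d)$ local bounds, and this order is attained [1, 12, 13], see also [11]. For $m=3$ there are at most $2q+1$ [4].

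Eichfelder and Warnow [10] extended this concept so that the refinement can start from any enclosure. One of their motivations is the decomposition of mixed-integer problems in [9], where the lower bound sets of subproblems are merged. The merged set need not be a classic local bound set [10, Example 3.4], but with their extension it can be refined further. The result can then be merged with other bound sets and used for another warm start. This raises the question that we answer in this paper.

*How large can a bound set become when warm starts are nested?*

For upper bounds the nesting can be undone, since an attained point is a valid update point for the whole problem. For lower bounds this is not so. A point that is nondominated for one subproblem may be strictly dominated in another, and must then not be applied to it. We therefore work with lower bound sets.

To the best of our knowledge, the question has not been studied. For one warm start with $k$ initial bounds and $q$ update points, the proof of [10, Lemma 4.6] gives the estimate $k(m^2+1)^q$. Eichfelder and Hoff [7] recently treated existence, uniqueness and finiteness of such sets. The estimate $O((k+q)^d)$ for one warm start can be derived from the theorem on unions of congruent cubes in [1], by viewing orthants as large cubes. For nested warm starts with $n$ points in total, applying the classic estimate to each initial bound separately gives $O(n^{d+1})$. The known results thus leave a gap of a factor $n$.

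Let $T_m(n)$ be the largest size of a bound set obtained by merges and updates from at most $n$ initial bounds and update points, see Definition 4.1. With $\lambda:=\sqrt{2\log_2 n}$, we prove the following for fixed $m$.

| Number of objectives | Single box | Nested warm starts, $T_m(n)$ |
|---|---|---|
| $m$ even | $\Theta(n^{m/2})$ | $\Theta(n^{m/2})$ |
| $m=3$ | $\Theta(n)$ | $\Omega(n2^{\lambda}/\lambda)$ and $O(n\lambda2^{\lambda})$ |
| $m\ge5$ odd | $\Theta(n^{(m-1)/2})$ | $n^{(m-1)/2}\,2^{\Theta(\sqrt{\log n})}$ |

The rate for $m=3$ has a short explanation. One warm start can double the number of bounds per input point. In our construction the $t$-th doubling merges about $2^t$ bound sets, so $h$ doublings use about $2^{h^2/2}$ points. We show that no pattern of merges and updates does essentially better.

Besides the classic estimates we use three standard ideas: products of planar staircases as in [12], the division of a sequence of insertions and deletions into blocks as in offline data structures [5], and random sampling [2, 3].

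Section 2 fixes the notation, and Section 3 analyzes a single warm start. In Section 4 we define nested warm starts and construct large bound sets. Section 5 contains the estimates from above. In Section 6 we show that the picture changes if intersections are allowed as well.

## 2 Notations and Definitions

Inequalities between vectors are componentwise. We write $[m]:=\{1,\dots,m\}$, $e$ for the all-ones vector and $e^i$ for the unit vectors. The vector $z_{-i}$ is $z$ without its $i$-th component, and $(\alpha,z_{-i})$ is $z$ with that component replaced by $\alpha$. Logarithms are to base 2, $d:=\lfloor m/2\rfloor$, and all implicit constants depend only on $m$.

For $F\subseteq\mathbb R^m$ let $\operatorname{Min}F$ be the set of its nondominated (minimal) points, and let $\nu(F):=|\operatorname{Min}F|$. A set $L$ is *stable* if $\operatorname{Min}L=L$. A *region* is a set $F=L+\mathbb R^m_+$ with $L$ finite and nonempty, and we say that $L$ *generates* $F$. Then $\operatorname{Min}F$ is the unique smallest generating set. We use two immediate facts.

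**(F1)** If $z\in F'\subseteq F$ and $z\in\operatorname{Min}F$, then $z\in\operatorname{Min}F'$. In particular, $\nu$ is subadditive under unions.

**(F2)** If two sets coincide on a set $D$ with $D-\mathbb R^m_+=D$, then they have the same minimal points in $D$.

An update point $y$ for a lower bound set certifies that no attainable point is strictly below $y$. This suggests the following notation.

**Definition 2.1** *For a finite set $N\subseteq\mathbb R^m$ and $l\in\mathbb R^m$ let*

$$H(N):=\{z\in\mathbb R^m\mid z\not<y\text{ for all }y\in N\},\qquad R(l,N):=(l+\mathbb R^m_+)\cap H(N).$$

The procedure UpdateLLB [10, Algorithm 2] takes a finite stable set $L$ and a point $y$. It keeps every $l\in L$ with $l\not<y$. Every $l<y$ is replaced by the candidates $(y_i,l_{-i})$, $i\in[m]$. A candidate of index $i$ is discarded if it is dominated by another candidate of index $i$, or by a kept bound $l'$ with $l'_i=y_i$ and $l'_{-i}<y_{-i}$. The next lemma describes the output. For a single box it corresponds to [13, Proposition 2.6].

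**Lemma 2.2** *Let $F$ be a region and $N$ a finite set. Then $F\cap H(N)$ is a region. Starting from $\operatorname{Min}F$ and applying UpdateLLB to the points of $N$ in any order yields $\operatorname{Min}(F\cap H(N))$.*

*Proof.* By induction we may assume $N=\{y\}$. The kept bounds and the candidates generate $F\cap H(N)$. The kept bounds are minimal by (F1). If a generator $z$ dominates a candidate of index $i$, then $z_{-i}<y_{-i}$ and $z_i\le y_i$. Since $z\not<y$, we get $z_i=y_i$. Hence $z$ is one of the points against which that candidate is tested. □

To count minimal points we record which constraint is responsible for which component. A set $F$ is an *upper set* if $F+\mathbb R^m_+=F$.

**Definition 2.3** *Let $F$ be an upper set and $z\in F$. An index $i\in[m]$ is tight for $z$ in $F$ if $z-\tau e^i\notin F$ for all $\tau>0$. The set of tight indices is denoted by $J_F(z)$.*

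**Lemma 2.4** *Let $F,F'$ be upper sets and let $N$ be finite.*

*(i) If $w,z\in F$ and $w\le z$, then $w_i=z_i$ for all $i\in J_F(z)$.*

*(ii) A point $z\in F$ is minimal if and only if $J_F(z)=[m]$.*

*(iii) For $z\in F\cap F'$ we have $J_{F\cap F'}(z)=J_F(z)\cup J_{F'}(z)$.*

*(iv) For $z\in H(N)$ we have $i\in J_{H(N)}(z)$ if and only if some $y\in N$ satisfies $y_i=z_i$ and $y_{-i}>z_{-i}$.*

*Proof.* If $w_i<z_i$, then $z-(z_i-w_i)e^i\ge w$, so $i$ is not tight. This proves (i), and (ii) follows. If $z-\tau e^i\in F$ and $z-\tau'e^i\in F'$, then the shorter of the two steps stays in both sets. This gives the nontrivial inclusion in (iii). By (iii) it suffices to prove (iv) for $N=\{y\}$. The relation $z-\tau e^i<y$ holds for all $\tau>0$ exactly if $z_{-i}<y_{-i}$ and $z_i\le y_i$, and then $z\not<y$ forces $z_i=y_i$. □

Finally, small perturbations cannot reduce the number of bounds.

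**Lemma 2.5** *For every region $F$ there is $\sigma>0$ such that $\nu(F')\ge\nu(F)$ for all regions $F'$ with $F+\sigma e\subseteq F'\subseteq F-\sigma e$.*

*Proof.* Let $2\sigma$ be smaller than every nonzero difference between corresponding components of points of $\operatorname{Min}F$. For $w\in\operatorname{Min}F$ there are $w'\in\operatorname{Min}F'$ with $w'\le w+\sigma e$ and $w''\in\operatorname{Min}F$ with $w''\le w'+\sigma e$. From $w''\le w+2\sigma e$ we get $w''=w$. Thus $\|w'-w\|_\infty\le\sigma$, and the map $w\mapsto w'$ is injective. □

## 3 A single warm start

We first recall the classic estimates. Let $\beta_m(q)$ be the maximum of $\nu(R(l,N))$ over all $l\in\mathbb R^m$ and $N\subseteq\mathbb R^m$ with $|N|\le q$, and put $\beta_0(q):=\beta_1(q):=1$.

**Theorem 3.1** ([1, 12] and [13, Section 5.1]; [4] for $m=3$) *For fixed $m$ we have $\beta_m(q)=O((q+1)^{\lfloor m/2\rfloor})$. Moreover, $\beta_3(q)\le2q+1$.*

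These results are usually stated for local upper bounds of a stable set in the interior of a box, sometimes in general position. The version above follows. Points of $N$ that are not strictly above $l$, or that lie below another point of $N$, have no effect. By Lemma 2.5, the remaining points may be perturbed into general position.

Fixing some components gives a classic situation in a smaller dimension.

**Lemma 3.2** *Let $l\in\mathbb R^m$, let $N$ be finite, and let $\kappa$ be the number of $y\in N$ with $y>l$. For $\emptyset\ne J\subseteq[m]$ and $\alpha\in\mathbb R^J$, the slice $\{z\in R(l,N)\mid z_J=\alpha\}$ has at most $\beta_{m-|J|}(\kappa)$ minimal points.*

*Proof.* This is clear if the slice is empty or $J=[m]$. Otherwise, delete the components in $J$. The slice becomes $R(l',N')$, where $l'$ is the projection of $l$ and $N'$ consists of the projections of those $y\in N$ with $y>l$ and $y_J>\alpha$. □

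The next lemma sorts the bounds after a warm start by the number of components they inherit from the initial region $F$. The freedom to choose $Q$ in part (ii) will be needed in Section 5.

**Lemma 3.3** *Let $F$ be a region and $N$ a set with $|N|\le q$. Put $\kappa(w):=|\{y\in N\mid y>w\}|$.*

*(i) At most $m\beta_m(q)$ points $z\in\operatorname{Min}(F\cap H(N))$ satisfy $|J_F(z)|\le1$.*

*(ii) For every $Q\subseteq N$, the number of points $z\in\operatorname{Min}(F\cap H(N))$ with $|J_F(z)|\ge2$ is at most*

$$\binom m2\sum_{w\in\operatorname{Min}(F\cap H(Q))}\beta_{m-2}(\kappa(w)).$$

*Proof.* (i) Fix $b$ with $F\subseteq b+\mathbb R^m_+$. Given $z$, choose $i$ with $J_F(z)\subseteq\{i\}$ and $c\in\operatorname{Min}R(b,N)$ with $c\le z$. By Lemma 2.4 (ii) and (iii), all indices other than $i$ are tight for $z$ in $H(N)$. Hence $c_{-i}=z_{-i}$ by Lemma 2.4 (i). Two minimal points cannot differ in just one component, so the pair $(c,i)$ determines $z$.

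(ii) Given $z$, choose $J\subseteq J_F(z)$ with $|J|=2$ and $w\in\operatorname{Min}(F\cap H(Q))$ with $w\le z$. Then $w_J=z_J$ by Lemma 2.4 (i). The slice $\{z'\in R(w,N)\mid z'_J=w_J\}$ contains $z$ and lies in $F\cap H(N)$. By (F1), $z$ is one of its minimal points. Now apply Lemma 3.2 to each pair $(w,J)$. □

We can now estimate the effect of one warm start. The exact factor 2 in (3.1) will determine the constant in the exponent for three objectives.

**Theorem 3.4** *Let $F$ be a region with $\nu(F)=k$, and let $|N|\le q$ with $q\ge1$. Then $\nu(F\cap H(N))=O(q^d+kq^{d-1})$. For $m=3$ we have*

$$\nu(F\cap H(N))\le2k+7q+3\le 2k+10q. \tag{3.1}$$

*Proof.* The first claim follows from Lemma 3.3 with $Q=\emptyset$ and Theorem 3.1.

Let $m=3$. At most $3(2q+1)$ minimal points $z$ of $F\cap H(N)$ have $|J_F(z)|\le1$. Assign every other minimal point $z$ to some $w\in\operatorname{Min}F$ with $w\le z$. By Lemma 2.4 (i), $z$ lies on one of the three rays $w+\mathbb R_+e^i$, and each ray contains at most one minimal point. Let $W$ be the set of those $w$ that receive three points. It remains to show $|W|\le q$.

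A point $w\in H(N)$ can only receive itself. Hence every $w\in W$ satisfies $w<y$ for some $y\in N$, and it receives a point different from $w$ on each of its rays. Suppose that two distinct points $w,w'\in W$ are strictly below the same $y$. After exchanging them and permuting the components if necessary, we have $w'_1\le w_1$ and $w'_2\le w_2$. Let $z=w+\tau e^3$, $\tau>0$, be assigned to $w$. Then $J_F(z)=\{1,2\}$. From $z\not<y$ we get $z_3\ge y_3>w'_3$, so $w'\le z$. Lemma 2.4 (i) now gives $w'_1=w_1$ and $w'_2=w_2$. Thus $w$ and $w'$ are comparable, a contradiction. □

The factor 2 cannot be lowered, even for one update point. The following example is the building block of the next section.

**Example 3.5** Let $\ell\in\mathbb N$ and $g:=(-1,1,1)$. Let $F$ be generated by the stable set $\{jg\mid 0\le j<\ell\}$, and update it by $y=\ell e$. All $\ell$ bounds are strictly below $y$. Of the candidates $(\ell,j,j)$ only $(\ell,0,0)$ survives, and no other candidate is dominated. The result is

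$$\Gamma_\ell:=\{(\ell,0,0)\}\cup\{(-j,\ell,j),\ (-j,j,\ell)\mid0\le j<\ell\}\subseteq[-\ell,\ell]^3,$$

a stable set of $2\ell+1$ points.

## 4 Nested warm starts

If a feasible set is the union of several parts, then the minimal points of the union of their lower bound sets form a lower bound set for the whole. This merged set can be updated and later merged again. We record such a computation in a tree.

**Definition 4.1** *A warm start tree $\mathcal T$ in $\mathbb R^m$ is a finite rooted tree in which every leaf $v$ carries an initial bound $l^v\in\mathbb R^m$, and every inner node $v$ carries a finite, possibly empty set $N_v\subseteq\mathbb R^m$ of update points. The region of a node is*

$$F_v:=l^v+\mathbb R^m_+\quad\text{for a leaf},\qquad F_v:=\Big(\bigcup_{u\text{ child of }v}F_u\Big)\cap H(N_v)\quad\text{for an inner node}.$$

*We write $F(\mathcal T)$ for the region of the root and call the points of $L(\mathcal T):=\operatorname{Min}F(\mathcal T)$ the bounds of $\mathcal T$. The size of $\mathcal T$ is the number of leaves plus $\sum_v|N_v|$. Its height is the largest number of inner nodes on a path from a leaf to the root. We denote by $T_m(n)$ the maximum of $|L(\mathcal T)|$ over all trees of size at most $n$, and by $T_m(n,h)$ the maximum over those that also have height at most $h$.*

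By Lemma 2.2, $L(\mathcal T)$ is exactly the set produced by merging and UpdateLLB. Trees of height one describe a single warm start. For a node $v$, let $M_v$ be the union of the sets $N_u$ over all inner nodes $u$ on the path from $v$ to the root, end points included. By distributivity,

$$F(\mathcal T)=\bigcup_{v\text{ leaf}}R(l^v,M_v). \tag{4.1}$$

Our estimates from above will hold for all trees. For the examples we also want an optimization problem for which every step is valid.

**Definition 4.2** *A realization of $\mathcal T$ assigns to every leaf $v$ a nonempty finite set $Y_v\subseteq l^v+\operatorname{int}(\mathbb R^m_+)$ such that $N_u\subseteq\operatorname{Min}Y_u$ for every inner node $u$. Here $Y_u$ is the union of the sets of the leaves below $u$. The realization is strict if the set $Y$ of the root is disjoint from $L(\mathcal T)$.*

A realization defines a binary linear instance of (MOP). There is one variable for each pair of a leaf $v$ and a point of $Y_v$. Exactly one variable equals one, and $f$ returns the corresponding point. The subproblem of a node allows only the variables of the leaves below it. Every update point is then a nondominated point of its subproblem. By induction $Y_v\subseteq F_v$ for all nodes $v$, so all computed sets are valid lower bound sets.

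The main step of the construction replaces every bound by a tiny copy of Example 3.5. Merging $\ell$ translates of the whole tree prepares all these copies at once.

**Lemma 4.3** *Let $\mathcal T$ be a tree in $\mathbb R^3$ of size $n$ and height $h$, with $k$ bounds and a strict realization. For every $\ell\in\mathbb N$ there is a tree $\mathcal T'$ in $\mathbb R^3$ of size $\ell n+k$ and height $h+1$, with $(2\ell+1)k$ bounds and a strict realization.*

*Proof.* Let $L:=L(\mathcal T)$ and let $Y$ be the set of the root in the realization. Choose $\delta>0$ such that $2\ell\delta$ is smaller than every nonzero difference between corresponding components of points of $L\cup Y$. Put $K(a):=a+[-\ell\delta,\ell\delta]^3$. For $a,a'\in L\cup Y$ we then have

$$a\not\le a'\quad\Longrightarrow\quad z\not\le z'\ \text{ for all }z\in K(a),\ z'\in K(a'). \tag{4.2}$$

For $0\le j<\ell$, let $\mathcal T^j$ be a copy of $\mathcal T$ in which all points are translated by $j\delta g$. The tree $\mathcal T'$ has a new root with these $\ell$ subtrees and with the update points $w+\ell\delta e$, $w\in L$. Its size and height are as claimed.

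The merged region at the new root is generated by the points $w+j\delta g\in K(w)$. By (4.2), the only new update point above $w+j\delta g$ is $w+\ell\delta e$. Hence Example 3.5 shows that $F(\mathcal T')$ is generated by the union of the sets $w+\delta\Gamma_\ell\subseteq K(w)$, $w\in L$. By (4.2) these sets are disjoint and their union is stable. Thus $\mathcal T'$ has $(2\ell+1)k$ bounds.

To obtain a realization, translate the sets $Y_v$ along with each copy. For each $w\in L$, use (4.1) to choose a leaf $v$ of $\mathcal T^0=\mathcal T$ with $w\in R(l^v,M_v)$, where $M_v$ refers to $\mathcal T$. Add $y:=w+\ell\delta e$ to $Y_v$. Then $y>l^v$. Moreover, $y\not\le y'$ for all $y'\in M_v$, since otherwise $w<y'$. So the old update points remain nondominated at their nodes.

The new update points are pairwise incomparable by (4.2). Every $a\in Y$ lies in $F(\mathcal T)\setminus L$, so $a\not\le w$ for all $w\in L$. By (4.2), none of the translates $a+j\delta g$ is less than or equal to a point of any $K(w)$. Hence the new update points are nondominated at the root, and no translate of a point of $Y$ belongs to $L(\mathcal T')$. The new update points do not belong to $L(\mathcal T')$ either, because $\ell e\notin\Gamma_\ell$. The realization is therefore strict. □

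The number of bounds per input point nearly doubles in this step, provided that the $k$ new update points are few compared with $\ell n$. We therefore let $\ell$ grow geometrically.

**Theorem 4.4** *Let $h\ge1$ and $n\ge6h^h2^{h(h-1)/2}$. Then there is a realizable tree in $\mathbb R^3$ of size at most $n$ and height $h+1$ with at least $2^{h-2}n$ bounds. In particular, for all large $n$ and $\lambda=\sqrt{2\log n}$, there is a realizable tree in $\mathbb R^3$ of size at most $n$ with at least $n2^\lambda/(8\lambda)$ bounds.*

*Proof.* Start with the single leaf $0$ and the strict realization $\{e\}$. Apply Lemma 4.3 with $\ell_t:=h2^t$ for $t=0,\dots,h-1$. The sizes $n_t$ and the numbers of bounds $k_t$ satisfy

$$n_0=k_0=1,\qquad n_{t+1}=\ell_tn_t+k_t,\qquad k_{t+1}=(2\ell_t+1)k_t.$$

For $\rho_t:=n_t/k_t$ this gives $\rho_{t+1}\le\rho_t/2+1/(2\ell_t)$, that is, $2^{t+1}\rho_{t+1}\le2^t\rho_t+1/h$. Hence $\rho_h\le2^{1-h}$. Since $\sum_t1/(2\ell_t)<1$, we also get

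$$n_h\le2^{1-h}k_h=2\prod_{t=0}^{h-1}\ell_t\Big(1+\frac1{2\ell_t}\Big)<6h^h2^{h(h-1)/2}\le n.$$

Attach $\lfloor n/n_h\rfloor$ copies of this tree to a new root without update points. Translate them so far apart in the direction $(1,-1,0)$ that bounds of different copies are incomparable. The resulting tree is realizable, has size at most $n$, and has $\lfloor n/n_h\rfloor k_h\ge n/(2\rho_h)\ge2^{h-2}n$ bounds.

For the second claim take $h:=\lfloor\lambda-\log\lambda\rfloor$. For large $n$ we have $h\ge4$ and $h+\log h\le\lambda$. Therefore

$$\log\big(6h^h2^{h(h-1)/2}\big)\le3+h\log h+\frac{h^2-h}2\le\frac{(h+\log h)^2}2\le\log n.$$

So the first claim applies, and $2^{h-2}\ge2^\lambda/(8\lambda)$. □

For $h=2,3,4$ the recursion gives $(n_h,k_h)=(17,\,45)$, $(463,\,2275)$ and $(35033,\,328185)$. Already the first of these trees exceeds the classic value $2n+1$.

To pass to more objectives, we take products with planar staircases. For an integer $r\ge0$ let $P_r:=\{(j,r+1-j)\mid 1\le j\le r\}$. The minimal points of $R(0,P_r)\subseteq\mathbb R^2$ are the $r+1$ points $(j,r-j)$, $0\le j\le r$.

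**Lemma 4.5** *Let $\mathcal T$ be a realizable tree in $\mathbb R^m$ of height at least one with $k$ bounds, and let $r\ge0$. On the same underlying tree there are*

*(i) a realizable tree in $\mathbb R^{m+2}$ with $r$ additional update points and at least $(r+1)k$ bounds,*

*(ii) a realizable tree in $\mathbb R^{m+1}$ with no additional update points and at least $k$ bounds.*

*Proof.* (i) Choose $Z\in\mathbb R^m$ strictly above $L(\mathcal T)$ and above all points of the tree and its realization. Append the components $(0,0)$ to all initial bounds. Append $(r+1,r+1)$ to all update points and all points of the realization. Add $\{Z\}\times P_r$ to the update points of the root and to the set $Y_v$ of one leaf. The added points are incomparable with each other and with all other points of the realization, so we again have a realization.

On $D:=\{z\mid z<(Z,r+1,r+1)\}$ the new root region coincides with $F(\mathcal T)\times R(0,P_r)$. This product has $(r+1)k$ minimal points, all of them in $D$. Now apply (F2).

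(ii) Append $0$ to the initial bounds and $1$ to all other points. On $\{z\mid z_{m+1}<1\}$ the new root region coincides with $F(\mathcal T)\times\mathbb R_+$, and (F2) applies again. □

**Corollary 4.6** *Fix $m\ge2$.*

*(i) For $k,q\ge1$ there is a realizable tree of height one with at most $k$ leaves, at most $q$ update points, and $\Omega(q^d+kq^{d-1})$ bounds. So the order in Theorem 3.4 is attained, and $T_m(n)=\Omega(n^d)$.*

*(ii) If $m$ is odd, there are realizable trees of size at most $n$ with $\Omega(n^d2^\lambda/\lambda)$ bounds, where $\lambda=\sqrt{2\log n}$.*

*Proof.* (i) Let $r:=\lfloor q/d\rfloor$. In $\mathbb R^2$, use either the $k$ leaves $(j,-j)$, $j\in[k]$, without updates, or the leaf $0$ updated by $P_r$. Both trees are realizable, and one of them has $\max\{k,r+1\}$ bounds. Apply Lemma 4.5 (i) $d-1$ times, and apply Lemma 4.5 (ii) once if $m$ is odd. The claim follows from $r+1\ge q/d$.

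(ii) Let $r:=\lfloor n/d\rfloor$. Take the tree of size at most $r$ from Theorem 4.4 and apply Lemma 4.5 (i) $d-1$ times. The claim follows since $\sqrt{2\log r}=\lambda-o(1)$. □

The framework of [10] asks that the nondominated set lie in the interior of the initial enclosure, and achieves this by moving the initial bounds outwards by a small offset. Such offsets do not affect our results. Lowering a merged set amounts to translating its subtrees, so the estimates from above still apply. By Lemma 2.5, the examples keep at least as many bounds if the offsets are small enough. Also, if the initial upper bound set is one sufficiently large point, then none of the counted bounds has an empty search zone in the sense of [10, Definition 4.2].

## 5 Estimates for arbitrary warm start trees

Iterating (3.1) over the levels of a balanced binary tree gives only a quadratic estimate, and deeper trees are worse. In this section we obtain estimates that do not depend on the height. We treat even $m$ first, then $m=3$, and finally all odd $m$.

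**Theorem 5.1** *For all $m\ge2$ we have $T_m(n)\le mn\,\beta_{m-1}(n)$. In particular, $T_m(n)=O(n^{m/2})$ for even $m$.*

*Proof.* Let $\mathcal T$ have size at most $n$, and fix $b$ with $b\le l^v$ for all leaves $v$. Let $z\in L(\mathcal T)$. By (4.1) and (F1), $z\in\operatorname{Min}R(l^v,M_v)$ for some leaf $v$. If $z_i=l^v_i$ for some $i$, then $z$ is minimal in the corresponding slice of $R(l^v,M_v)$.

Otherwise $z>l^v$, and by Lemma 2.4 all indices are tight for $z$ in $H(M_v)$. Let $u$ be the first inner node on the path from $v$ to the root with $J_{H(N_u)}(z)\ne\emptyset$. By Lemma 2.4 (iii), all indices are already tight in $H(M_u)$, so $z\in\operatorname{Min}R(b,M_u)$. By Lemma 2.4 (iv), $z_i=y_i$ for some $y\in N_u$ and some $i$. Hence $z$ is minimal in the corresponding slice of $R(b,M_u)$.

We have used $m$ slices for each leaf and $m$ slices for each pair $(u,y)$ with $y\in N_u$. By Lemma 3.2, each has at most $\beta_{m-1}(n)$ minimal points. For even $m$ we have $\beta_{m-1}(n)=O(n^{m/2-1})$. □

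For odd $m$ this gives only $O(n^{d+1})$. To do better, we walk through the leaves from left to right and record how the set $M_v$ changes.

**Definition 5.2** *A schedule is a nonempty sequence $\Sigma=((l^1,M^1),\dots,(l^k,M^k))$ of points $l^j\in\mathbb R^m$ and finite sets $M^j\subseteq\mathbb R^m$. Its region and its length are*

$$F(\Sigma):=\bigcup_{j=1}^kR(l^j,M^j),\qquad|\Sigma|:=k+\sum_{j=1}^{k-1}|M^j\,\triangle\,M^{j+1}|,$$

*where $\triangle$ denotes the symmetric difference. The schedule is reduced if $\bigcap_jM^j=\emptyset$. We denote by $G(n)$ the maximum of $\nu(F(\Sigma))$, and by $\gamma(n)$ the maximum of $\nu(F(\Sigma))/|\Sigma|^d$, over all reduced schedules of length at most $n$.*

In a reduced schedule every point of $\bigcup_jM^j$ occurs in one of the symmetric differences. Hence $|\bigcup_jM^j|\le|\Sigma|$, and so $G(n)\le n\beta_m(n)$ is finite. Both $G$ and $\gamma$ are nondecreasing, $\gamma(1)=1$, and $G(n)\le\gamma(n)n^d$.

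**Lemma 5.3** *(i) We have $T_m(n)\le G(2n)$.*

*(ii) If $\Sigma$ is reduced and $Q$ is finite, then $\nu(F(\Sigma)\cap H(Q))\le G(|\Sigma|+|Q|+1)$.*

*Proof.* (i) Let $\mathcal T$ have size at most $n$ and $k$ leaves. List the pairs $(l^v,M_v)$ of the leaves in depth-first order, and append a pair $(l,\emptyset)$ with $l\in F(\mathcal T)$. This schedule is reduced, and by (4.1) its region is $F(\mathcal T)$. The leaves below a node $u$ are consecutive. So each point of $N_u$ accounts for at most two occurrences in the symmetric differences. The length is thus at most $k+1+2\sum_u|N_u|\le2n$.

(ii) Replace each $M^j$ by $M^j\cup Q$, and append $(l,M^k\setminus Q)$ with some $l\in F(\Sigma)\cap H(Q)$. The new schedule is reduced, its region is $F(\Sigma)\cap H(Q)$, and its length is at most $|\Sigma|+|Q|+1$. □

Within a short part of a schedule only few update points enter or leave. Those that are present throughout act as one final warm start.

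**Lemma 5.4** *Let $\Sigma$ be a reduced schedule of length $n$, and let $s\in[n]$. Then*

$$F(\Sigma)=\bigcup_{t=1}^r\big(F(\Sigma_t)\cap H(N^t)\big)$$

*with $r\le2n/s$, sets $N^t$ with $|N^t|\le n$, and reduced schedules $\Sigma_t$ with $|\Sigma_t|\le s$ and $\sum_t|\Sigma_t|\le n$.*

*Proof.* Cut $\Sigma$ from left to right into blocks, each as long as possible subject to having length at most $s$. This is possible because a single pair has length one. For every block except the last, its length plus the size of the symmetric difference that follows it is at least $s$. These numbers sum to at most $n$, so $r\le n/s+1\le2n/s$.

Let $N^t$ be the intersection of the sets $M^j$ in block $t$. Then $|N^t|\le n$ since $\Sigma$ is reduced. Removing $N^t$ from all sets of the block gives a reduced schedule $\Sigma_t$ of the same length as the block. The region of the block is $F(\Sigma_t)\cap H(N^t)$. □

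Thus, whatever the shape of the tree, the problem can be divided into many small ones at the price of a single warm start. For three objectives this price is a factor 2 plus an additive term.

**Theorem 5.5** *For $n\ge2$ and $\lambda=\sqrt{2\log n}$ we have $T_3(n)\le(80\lambda+84)\,2^\lambda n$.*

*Proof.* Here $d=1$. Let $\Sigma$ be reduced of length $n\ge s$. By Lemma 5.4, (F1) and (3.1),

$$\nu(F(\Sigma))\le\sum_{t=1}^r\big(2\gamma(s)|\Sigma_t|+10n\big)\le n\Big(2\gamma(s)+\frac{20n}s\Big).$$

Schedules of length less than $s$ are covered by $\gamma(s)$. Hence

$$\gamma(n)\le2\gamma(s)+\frac{20n}s\qquad\text{for all }1\le s\le n.$$

Put $s_h:=2^{h(h+1)/2}$, so that $s_0=1$ and $s_h/s_{h-1}=2^h$. Then $\gamma(s_h)\le2\gamma(s_{h-1})+20\cdot2^h$, and by induction $\gamma(s_h)\le(20h+1)2^h$. For $h:=\lceil\lambda\rceil\ge2$ we have $\log s_h\ge\lambda^2/2+1$, that is, $s_h\ge2n$. Lemma 5.3 (i) gives

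$$T_3(n)\le2n\,\gamma(s_h)\le2n(20\lambda+21)2^{\lambda+1}.\qquad\square$$

For $m\ge5$, Theorem 3.4 is too weak for this recursion. It multiplies the number of bounds of a block by $n^{d-1}$, whereas we can only afford $(n/s)^{d-1}$. We obtain this smaller factor by applying a random sample of the update points first. The proof adapts the method of Clarkson and Shor [3], with the exponential decay argument that goes back to Chazelle and Friedman [2].

**Lemma 5.6** *Let $F$ be a region, $s\in[n]$ and $|N|\le n$. Suppose that $\nu(F\cap H(Q))\le\mu$ for all $Q\subseteq N$ with $|Q|\le ms$. Then*

$$\nu(F\cap H(N))=O\big(n^d+(n/s)^{d-1}\mu\big).$$

*Proof.* For $p\in(0,1]$, let $Q_p$ contain each point of $N$ independently with probability $p$. For $w\in F$ let $\kappa(w)$ be as in Lemma 3.3, and put

$$D_i(w):=\{y\in N\mid y_i=w_i,\ y_{-i}>w_{-i}\}.$$

By Lemma 2.4, $w$ is minimal in $F\cap H(Q_p)$ if and only if $Q_p$ avoids $\{y\in N\mid y>w\}$ and meets $D_i(w)$ for every $i\notin J_F(w)$. These subsets of $N$ are pairwise disjoint. With the convention $0^0=1$, the probability of this event is therefore

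$$\pi_p(w)=(1-p)^{\kappa(w)}\prod_{i\notin J_F(w)}\Big(1-(1-p)^{|D_i(w)|}\Big).$$

It is nonzero for only finitely many $w$. Each factor under the product sign is concave in $p$ and vanishes at $p=0$, so its value at $p$ is at most twice its value at $p/2$. Also $1-p\le(1-p/2)\exp(-p/2)$. Consequently,

$$\pi_p(w)\le2^m\exp(-p\kappa(w)/2)\,\pi_{p/2}(w).$$

Theorem 3.1 and the inequality $\kappa+1\le(p\kappa+1)/p$ give $\beta_{m-2}(\kappa)\exp(-p\kappa/2)=O(p^{1-d})$, uniformly in $\kappa\ge0$. Now set $p:=s/n$, apply Lemma 3.3 with $Q=Q_p$, and take expectations. This yields

$$\begin{aligned}\nu(F\cap H(N))&\le m\beta_m(n)+\binom m2\sum_w\beta_{m-2}(\kappa(w))\,\pi_p(w)\\&\le O(n^d)+O\big((n/s)^{d-1}\big)\cdot\mathbb E\,\nu\big(F\cap H(Q_{p/2})\big).\end{aligned}$$

It remains to show that the last expectation is $O(\mu)$. Split a given set $Q\subseteq N$ into $1+\lfloor|Q|/s\rfloor$ possibly empty groups of at most $s$ points. By Lemma 2.4, the minimality of a point in $F\cap H(Q)$ is witnessed by at most $m$ points of $Q$, one for each index. The point thus stays minimal when $Q$ is replaced by the union of $m$ suitable, not necessarily distinct, groups. Hence

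$$\nu(F\cap H(Q))\le(1+|Q|/s)^m\mu\le\exp(m|Q|/s)\,\mu.$$

Finally, $p|N|\le s$, and $\exp(m/s)-1\le(\exp(m)-1)/s$ by convexity. Therefore

$$\mathbb E\exp\big(m|Q_{p/2}|/s\big)=\Big(1+\frac p2\big(\exp(m/s)-1\big)\Big)^{|N|}\le\exp\big(\exp(m)/2\big).\qquad\square$$

**Theorem 5.7** *For fixed $m$ and $n\ge2$ we have $T_m(n)\le n^d\,2^{O(\sqrt{\log n})}$.*

*Proof.* Let $\Sigma$ be reduced of length $n\ge s$, and split it by Lemma 5.4. By Lemma 5.3 (ii), we may apply Lemma 5.6 to each $F(\Sigma_t)$ and $N^t$ with

$$\mu:=G((m+2)s)\le(m+2)^ds^d\,\gamma((m+2)s).$$

Summing over the at most $2n/s$ blocks gives $\nu(F(\Sigma))=O\big(n^d\,(n/s+\gamma((m+2)s))\big)$. Schedules of length less than $s$ are covered by $\gamma((m+2)s)$. So there is a constant $C\ge1$ with

$$\gamma(n)\le C\Big(\frac ns+\gamma((m+2)s)\Big)\qquad\text{for all }1\le s\le n.$$

Put $a_h:=(m+2)2^{h^2}$. For $h\ge1$, the choice $n=a_h$ and $s=2^{(h-1)^2}$ yields

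$$\gamma(a_h)\le C\big((m+2)4^h+\gamma(a_{h-1})\big).$$

By induction, $\gamma(a_h)\le C_1^{h+1}$ with $C_1:=\max\{\gamma(m+2),\,C(m+3)\}\ge4$. For $h:=\lceil\sqrt{\log n}\,\rceil$ we have $a_h\ge2n$. Lemma 5.3 (i) gives $T_m(n)\le(2n)^dC_1^{h+1}$. □

Corollary 4.6 and Theorems 5.1, 5.5 and 5.7 together answer the question from the introduction.

**Corollary 5.8** *Fix $m\ge2$, let $n\to\infty$, and put $\lambda=\sqrt{2\log n}$.*

*(i) If $m$ is even, then $T_m(n)=\Theta(n^{m/2})$.*

*(ii) If $m$ is odd, then $T_m(n)=n^{(m-1)/2}\,2^{\Theta(\sqrt{\log n})}$.*

*(iii) For large $n$ we have $n2^\lambda/(8\lambda)\le T_3(n)\le(80\lambda+84)2^\lambda n$.*

*All three statements remain true if only realizable trees are admitted.*

In practice the number of nested warm starts may be small. For three objectives and sufficiently large $n$, each of them costs a factor 2 in the worst case.

**Corollary 5.9** *For $h\ge1$ and all $n$ we have $T_3(n,h)\le5\cdot2^hn$. If $n\ge6h^h2^{h(h-1)/2}$, then also $T_3(n,h)\ge2^{h-3}n$.*

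*Proof.* By (3.1) and (F1), every inner node $v$ satisfies $\nu(F_v)\le2\sum_u\nu(F_u)+10|N_v|$, where $u$ runs over the children of $v$. The first claim follows by induction on the height. For $h\ge2$, the second claim is Theorem 4.4 applied to $h-1$. For $h=1$, merge $n$ incomparable leaves. □

## 6 Intersections of bound sets

There is a second natural way to combine lower bound sets. If two regions are known for the same problem, for instance from two relaxations, then their intersection is valid as well. A warm start tree intersects only with sets of the form $H(N)$. The following result shows that Theorem 5.5 depends on this restriction.

**Proposition 6.1** *For every $h\ge1$ there is an expression formed by unions and intersections from $n=10^h$ orthants $l+\mathbb R^3_+$, counted with multiplicity, whose region has at least $16^h>n^{1.2}$ minimal points.*

*Proof.* Let $F$ be a region and $L:=\operatorname{Min}F$. Choose $\delta$ and the cubes $K(w)$ as in the proof of Lemma 4.3, with $\ell=8$ and $Y=\emptyset$. Define

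$$F':=\Big(\bigcup_{j=0}^7(F+j\delta g)\Big)\cap\Big(\big(F+\delta(-8,8,0)\big)\cup\big(F+\delta(-8,0,8)\big)\Big).$$

Fix $w\in L$ and let $D:=w+8\delta e-\mathbb R^3_+$. By (4.2), each of the ten translates of $F$ coincides on $D$ with the corresponding translate of $w+\mathbb R^3_+$. The intersection of two orthants is generated by the componentwise maximum of their apexes. So on $D$ the region $F'$ coincides with the region generated by

$$w+\delta(-j,8,j)\quad\text{and}\quad w+\delta(-j,j,8),\qquad0\le j\le7.$$

These 16 points are pairwise incomparable and lie in $K(w)\subseteq D$. By (F2) they are minimal in $F'$. The cubes are disjoint, so $\nu(F')\ge16\,\nu(F)$. Starting from one orthant and repeating this step $h$ times proves the claim, since $\log_{10}16>1.2$. □

## 7 Conclusions

We determined how large local lower bound sets can become when the warm starts of [10] are nested and the number of objectives is fixed. For even $m$, nesting does not change the classic worst-case order. For odd $m$, it costs a factor $2^{\Theta(\sqrt{\log n})}$, which exceeds every power of $\log n$ and is smaller than every positive power of $n$. For three objectives our two estimates differ only by a factor $O(\log n)$. Allowing intersections raises the extra cost for three objectives to at least a positive power of $n$.

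The estimates from above apply to any algorithm that builds its bound sets by merges along a tree and UpdateLLB, however it selects the update points. The examples use nondominated points of the subproblems, but we do not claim that a particular selection rule, such as that of the algorithm AdEnA in [10], produces them.

Three questions remain open. The first is the constant in the exponent for odd $m\ge5$. The second is the worst case for odd $m$ when every inner node has at most one child that is not a leaf, so that new initial bounds are repeatedly added to one running set. The third is the exact exponent when intersections are allowed.
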